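\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{pr}{Proposition}[section]
\newtheorem{lem}[pr]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[pr]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}_c}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vk}{\mathbf{v}_k}
\newcommand{\mk}{\mathbf{m}_k}
\newcommand{\vv}{\mathrm{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{An elementary proof of the testing radii\\
under multiplicative measurement error}}
\author{Claude}
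\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a positive random variable observed with multiplicative noise, Johannes and Neubert bound the non-asymptotic radius of a goodness-of-fit test and of its Bonferroni aggregate. Their proof rests on the exponential inequality for canonical U-statistics, and through it on Talagrand's inequality. We give a short self-contained proof of both bounds, for the same tests and with the same constants. The kernel of the test statistic is an inner product, so the Cauchy--Schwarz inequality for moment tensors reduces the control of the level to one moment estimate for sums of real random variables. The power follows from Chebyshev's inequality, under a weaker moment condition on the alternative.
\end{abstract}

\section{Introduction}

This note concerns goodness-of-fit testing in the multiplicative measurement error model. Two independent positive random variables $X$ and $U$ have Lebesgue densities $f$ and $\varphi$, of which only $\varphi$ is known. The data are $n\geq2$ independent copies $Y_1,\dots,Y_n$ of $Y=XU$, whose density is
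\begin{equation}\label{eq:conv}
g(y)=\int_0^\infty f(x)\varphi(y/x)x^{-1}\,dx,\qquad y>0.
\end{equation}
Given a density $f_o$, the task is to decide between
\[
H_0\colon f=f_o\qquad\text{and}\qquad H_1\colon f\neq f_o.
\]

For uniform $U$ this is the multiplicative censoring model of \citet{Vardi}. For general errors, the Mellin transform is used by \citet{BG} to estimate $f$ at a point and by \citet{CJN} to estimate a quadratic functional of $f$. On the testing side, non-asymptotic radii are studied by \citet{Baraud}, and aggregated tests for a directly observed density by \citet{FL}. The problem above is treated by \citet{JN}, abbreviated JN below. Their main results bound the radius of a test with a fixed cut-off (JN, Proposition~4.1) and that of a data-driven max-test (JN, Proposition~5.2). We reprove both, with unchanged tests and constants.

The difficulty lies in the level. At level $\varepsilon$ the leading term of the critical value grows only like $\sqrt{\log(1/\varepsilon)}$, so one needs the Gaussian part of the tail of a canonical U-statistic. JN take it from \citet[Theorem~3.4.8]{GN}. That inequality is due to \citet{GLZ} and, with explicit constants, to \citet{HRB}, and both papers derive it from Talagrand's inequality for empirical processes. \citet{GLZ} also obtain moment bounds by iterating scalar Rosenthal inequalities, but point out that those bounds miss the Gaussian part.

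We show that one application of a scalar inequality is enough when the kernel is an inner product. By Jensen's inequality it suffices to bound $\E\ip{S}{S'}^{2l}$ for independent sample means $S$ and $S'$. If they have the same law, this moment is $\|\E S^{\otimes2l}\|^2$. Conditionally on $S'$, Rosenthal's inequality replaces $S$ by a Gaussian vector and by a single summand. Cauchy--Schwarz then extracts the factor $\|\E S^{\otimes2l}\|$ from both resulting terms, and this factor cancels. No supremum and no norm of a random sum has to be controlled. Under the alternative we use only a variance. The external tools for the whole proof are Plancherel's identity, Gaussian integration by parts and the inequalities of Jensen, H\"older and Markov.

Several ingredients are borrowed. The decomposition of the statistic, the truncation and its height, and the bias bound are as in JN. The second-moment estimates in Lemma~\ref{lem:planch} go back to \citet{CJN}. Averaging over splits of the sample is a device of \citet{Hoeffding}, and Gaussian comparison after decoupling is familiar from the proof of the Hanson--Wright inequality by \citet{RV}. Up to constants, our tail bound (Proposition~\ref{pr:tail}) is a special case of the inequality of \citet{GLZ}. The contribution is its short proof, which we do not know from the literature and which uses the positive semidefiniteness of the kernel.

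Section~\ref{sec:method} fixes the setting and writes the statistic in Hilbert space form. Section~\ref{sec:quant} bounds its quantiles. The two results of JN are deduced in Sections~\ref{sec:radius} and~\ref{sec:max}. The appendix proves the tail bound and the second-moment estimates.

\section{Methodology}\label{sec:method}

We collect the definitions of JN in slightly shorter notation.

\paragraph{Mellin transform}
Fix $c\in\R$. Let $\mathscr D$ consist of the probability densities $h$ on $(0,\infty)$ for which $\int x^{c-1}h(x)\,dx$ and $\int x^{2c-1}h^2(x)\,dx$ are finite. For $h$ in the linear span of $\mathscr D$, and with $\iota$ the imaginary unit, put
\[
\M[h](t):=\int_0^\infty x^{c-1+2\pi\iota t}h(x)\,dx,\qquad t\in\R.
\]

\paragraph{Multiplicative deconvolution}
We write $\PP_f$ and $\E_f$ when $X$ has density $f$. For $f,\varphi\in\mathscr D$, independence of $X$ and $U$ gives
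\begin{equation}\label{eq:mult}
\E_f\,Y^{c-1+2\pi\iota t}=\M[f](t)\,\M[\varphi](t).
\end{equation}

\paragraph{Goodness-of-fit testing task}
The following assumptions hold throughout.

\begin{ass}
We have $f_o,\varphi\in\mathscr D$. The weight $w\colon\R\to[0,\infty)$ is measurable, even and not almost everywhere zero.
\end{ass}

\begin{ass}\label{ass:s}
The regularity function $s\colon\R\to[1,\infty)$ is even. On $[0,\infty)$, $s$ is non-decreasing with limit $\infty$, and $w/s$ is non-increasing with limit $0$.
\end{ass}

\begin{ass}
$\M[\varphi]$ has no zeros, and $\psi:=w/\M[\varphi]$ is essentially bounded on bounded intervals.
\end{ass}

\begin{ass}\label{ass:p}
The function $x^{2c-1}\varphi(x)$ is essentially bounded. For a given real $p\geq2$, the function $x^{2p(c-1)}$ is integrable against both $\varphi$ and $f_o$.
\end{ass}

For $k\in\N$ and $r\geq1$ define
\begin{align*}
\vk&:=\int_{-k}^k|\psi(t)|^4\,dt, &
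\mk&:=\esssup_{|t|\leq k}|\psi(t)|^4,\\
C_\varphi&:=1\vee\frac{\esssup_x x^{2c-1}\varphi(x)}{\E U^{2c-2}}, &
\vv_f(r)&:=1\vee\E_fY^{2r(c-1)}.
\end{align*}
The numbers $\vk$ and $\mk$ are finite and positive. We abbreviate $\kappa_f(r):=C_\varphi\vv_f(r)$ and $\kappa_o(r):=\kappa_{f_o}(r)$. By Jensen's inequality these are non-decreasing in $r$.

Distance from the null is measured by
\[
q^2(h):=\int_\R|\M[h](t)|^2w^2(t)\,dt,
\]
and $q_k^2(h)$ denotes the same integral over $[-k,k]$. Fix $R>0$ and $\vv\geq1$. The alternative at separation $\rho$ is
\[
\mathscr A_s(\rho^2):=\big\{f\in\mathscr D:\ \vv_f(2)\leq\vv,\ \ \|s\,\M[f-f_o]\|_{L^2}\leq R,\ \ q^2(f-f_o)\geq\rho^2\big\},
\]
and the maximal risk of a test $\Delta$ is
\[
\mathcal R_s(\Delta\mid\rho^2):=\PP_{f_o}(\Delta=1)+\sup_{f\in\mathscr A_s(\rho^2)}\PP_f(\Delta=0).
\]

\paragraph{Test statistic}
Fix $k\in\N$. The functions $u\in L^2([-k,k];\mathbb C)$ with $u(-t)=\overline{u(t)}$ form a real Hilbert space $\HH$ under $\ip{u}{v}=\int_{-k}^k u\bar v$. It contains
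\[
\Phi(y)\colon t\mapsto y^{c-1+2\pi\iota t}\psi(t)\quad(y>0)
\qquad\text{and}\qquad \mu_f:=w\,\M[f].
\]
We have $\E_f\Phi(Y)=\mu_f$ by \eqref{eq:mult}, and $\|\mu_f-\mu_{f_o}\|^2=q_k^2(f-f_o)$. The test statistic is
\begin{equation}\label{eq:stat}
\hat q_k^2:=\frac1{n(n-1)}\sum_{i\neq j}\ip{\Phi(Y_i)-\mu_{f_o}}{\Phi(Y_j)-\mu_{f_o}}.
\end{equation}
Multiplying out gives the three terms $\widehat T_k-2\widehat S_k+q_k^2(f_o)$ by which it is defined in JN, equation~(2.10).

\section{Quantiles of the test statistic}\label{sec:quant}

The model enters only through the next lemma, which is proved in Appendix~\ref{app:planch}.

\begin{lem}[Second moments]\label{lem:planch}
Let $f\in\mathscr D$ and $\kappa:=\kappa_f(1)<\infty$. For all $y>0$ and $u\in\HH$,
\begin{enumerate}
\item[(i)] $\|\Phi(y)\|^2\leq y^{2c-2}\sqrt{2k\vk}$;
\item[(ii)] $\E_f\ip{\Phi(Y)}{u}^2\leq\kappa\sqrt{\mk}\,\|u\|^2$;
\item[(iii)] $\E_f\ip{\Phi(Y)}{\Phi(y)}^2\leq\kappa\vk\,y^{2c-2}$, and hence $\E_f\ip{\Phi(Y_1)}{\Phi(Y_2)}^2\leq\kappa^2\vk$.
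\end{enumerate}
\end{lem}

For a symmetric square-integrable kernel $H$, let
\begin{align*}
H^\circ(x,y)&:=H(x,y)-\E_fH(x,Y)-\E_fH(Y,y)+\E_fH(Y_1,Y_2),\\
\UU[H]&:=\frac1{n(n-1)}\sum_{i\neq j}H^\circ(Y_i,Y_j).
\end{align*}
The map $H\mapsto H^\circ$ is an orthogonal projection, and summands belonging to different pairs $\{i,j\}$ are uncorrelated. Therefore
\begin{equation}\label{eq:var}
\E_f\UU[H]^2=\frac{2}{n(n-1)}\,\E_fH^\circ(Y_1,Y_2)^2\leq\frac4{n^2}\,\E_fH(Y_1,Y_2)^2.
\end{equation}
From now on $H(x,y):=\ip{\Phi(x)}{\Phi(y)}$, so that $H^\circ(x,y)=\ip{\Phi(x)-\mu_f}{\Phi(y)-\mu_f}$. Then \eqref{eq:stat} becomes
\begin{equation}\label{eq:dec}
\hat q_k^2=\UU[H]+2W+q_k^2(f-f_o),\qquad
W:=\frac1n\sum_{j=1}^n\ip{\Phi(Y_j)-\mu_f}{\mu_f-\mu_{f_o}}.
\end{equation}
Write $L_\varepsilon:=1-\log\varepsilon$. The first proposition will give the level of both tests.

\begin{pr}[Quantiles under the null hypothesis]\label{pr:null}
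Let $\varepsilon\in(0,1)$, $L:=L_{\varepsilon/2}$ and
\[
t_k(\varepsilon):=18\kappa_o(p)\frac{\sqrt{L\vk}}n+14\kappa_o(1)\frac{L\sqrt{\mk}}n
+\frac{280L^2}{(\varepsilon L)^{1/(p-1)}}\,\frac{\sqrt{2k\vk}}{n^2}.
\]
Then $\PP_{f_o}(\hat q_k^2\geq t_k(\varepsilon))\leq\varepsilon$.
\end{pr}

\begin{proof}
Put $T:=(\varepsilon L)^{-1/(p-1)}$, $\Phi^b(y):=\Phi(y)\one\{y^{2c-2}\leq T\}$ and $H^b(x,y):=\ip{\Phi^b(x)}{\Phi^b(y)}$. Under the null, $\hat q_k^2=\UU[H^b]+\UU[H-H^b]$.

The first term is the average of $\ip{Z_i}{Z_j}$ over $i\neq j$, where $Z_j:=\Phi^b(Y_j)-\E_{f_o}\Phi^b(Y)$. Neither truncation nor centring increases second moments. By Lemma~\ref{lem:planch}, Proposition~\ref{pr:tail} thus applies with
\[
B=4T\sqrt{2k\vk},\qquad C=\kappa_o(p)\sqrt{\vk},\qquad D=\kappa_o(1)\sqrt{\mk}.
\]
Taking $x=L$ there gives
\[
\PP_{f_o}\Big(\UU[H^b]\geq\frac{14}n\big(C\sqrt L+DL+5BL^2/n\big)\Big)\leq\frac\varepsilon2.
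\]
The kernel $H-H^b$ equals $H$ if at least one argument is truncated and is zero otherwise. Hence, by Lemma~\ref{lem:planch}(iii),
\begin{align*}
\E_{f_o}(H-H^b)(Y_1,Y_2)^2
&\leq2\kappa_o(1)\vk\,\E_{f_o}\big[Y^{2c-2}\one\{Y^{2c-2}>T\}\big]\\
&\leq2C^2T^{1-p}=2C^2\varepsilon L.
\end{align*}
Chebyshev's inequality and \eqref{eq:var} give $\PP_{f_o}(\UU[H-H^b]\geq4C\sqrt L/n)\leq\varepsilon/2$. The two thresholds add up to $t_k(\varepsilon)$.
\end{proof}

For the alternative set $\nu_k:=(\sqrt{\vk}\vee\sqrt{\mk})/n$.

\begin{pr}[Quantiles under the alternative]\label{pr:alt}
Let $\beta\in(0,1)$, $\tau>0$ and $f\in\mathscr D$ with $\kappa_f(1)<\infty$. If
\[
q_k^2(f-f_o)\geq2\tau\vee\frac{17\kappa_f(1)\nu_k}\beta,
\]
then $\PP_f(\hat q_k^2<\tau)\leq\beta$.
\end{pr}

\begin{proof}
Let $\theta:=q_k^2(f-f_o)$ and $z:=\kappa_f(1)\nu_k/\theta\leq\beta/17$. In \eqref{eq:dec} the terms $\UU[H]$ and $W$ are centred and uncorrelated. By \eqref{eq:var} and Lemma~\ref{lem:planch}, $\E_f\UU[H]^2\leq4z^2\theta^2$ and $\E_fW^2\leq z\theta^2$. Chebyshev's inequality yields
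\[
\PP_f(\hat q_k^2<\tau)\leq\PP_f(|\hat q_k^2-\theta|>\theta/2)\leq16z(1+z)\leq\tfrac{288}{289}\beta.\qedhere
\]
\end{proof}

\section{Radius of testing for a fixed cut-off}\label{sec:radius}

In this section Assumption~\ref{ass:p} is used with $p=2$. For $\alpha\in(0,1)$ the test of JN is $\Delta_{k,\alpha}:=\one\{\hat q_k^2\geq\tau_k(\alpha)\}$, where, with $L=L_{\alpha/2}$,
\begin{equation}\label{eq:tau}
\tau_k(\alpha):=\Big(18\kappa_o(2)+69493\,\frac{\sqrt{2k}}n\,\frac L\alpha\Big)\frac{\sqrt{L\vk}}n+52\kappa_o(1)\frac{L\sqrt{\mk}}n.
\end{equation}
Since $w/s\leq w(k)/s(k)$ outside $[-k,k]$, every $f\in\mathscr A_s(\rho^2)$ satisfies
\begin{equation}\label{eq:bias}
q_k^2(f-f_o)\geq\rho^2-R^2\,\frac{w^2(k)}{s^2(k)}
\qquad\text{and}\qquad\kappa_f(1)\leq C_\varphi\vv.
\end{equation}

\begin{pr}[JN, Proposition 4.1]\label{pr:single}
Let $\gamma\in(0,1)$, $d>0$ and $\Lambda:=L_{\gamma/8}$. Put
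\begin{gather*}
A_\gamma^2:=R^2+140\frac\Lambda\gamma\kappa_o(2)+260\frac\Lambda\gamma C_\varphi\vv+833934\frac{\Lambda^{3/2}}\gamma d,\\
\rho_{k,s}^2:=\frac{w^2(k)}{s^2(k)}\vee\nu_k,\qquad
\eta_k^2:=1\vee\frac{\sqrt{2k}}{dn}.
\end{gather*}
Then $\mathcal R_s(\Delta_{k,\gamma/2}\mid A^2\rho_{k,s}^2\eta_k^2)\leq\gamma$ for all $A\geq A_\gamma$, $k\in\N$ and $n\geq2$.
\end{pr}

\begin{proof}
Term by term, $\tau_k(\alpha)\geq t_k(\alpha)$. So the type~I error is at most $\gamma/2$ by Proposition~\ref{pr:null}. From $L_{\gamma/4}\leq\Lambda$ and $\sqrt{2k}/n\leq d\eta_k^2$ we get
\begin{align*}
2\tau_k(\gamma/2)+\frac{34C_\varphi\vv\,\nu_k}\gamma
&\leq\Big(140\Lambda\kappa_o(2)+277972\frac{\Lambda^{3/2}}\gamma d+\frac{34C_\varphi\vv}\gamma\Big)\rho_{k,s}^2\eta_k^2\\
&\leq(A^2-R^2)\rho_{k,s}^2\eta_k^2.
\end{align*}
For $f$ in the alternative, the last expression is at most $q_k^2(f-f_o)$ by \eqref{eq:bias}. Proposition~\ref{pr:alt} with $\beta=\gamma/2$ bounds the type~II error by $\gamma/2$.
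\end{proof}

Choosing $k$ to minimise $\rho_{k,s}^2$ gives Corollary~4.2 of JN.

\section{Radius of testing for the max-test}\label{sec:max}

Now $p\geq2$ is any exponent for which Assumption~\ref{ass:p} holds.

\subsection{Bonferroni aggregation}

Let $\K\subset\N$ be finite and non-empty, and let $\alpha\in(0,1)$. With $L=L_{\alpha/(2|\K|)}$, JN use the critical values
\begin{equation}\label{eq:taumax}
\tau_{k|\alpha}:=\Big(18\kappa_o(p)+69493\,\frac{\sqrt{2k}\,|\K|^{1/(p-1)}}n\,\frac{L^2}\alpha\Big)\frac{\sqrt{L\vk}}n+52\kappa_o(1)\frac{L\sqrt{\mk}}n
\end{equation}
and the test $\Delta_{\K|\alpha}:=\max_{k\in\K}\one\{\hat q_k^2\geq\tau_{k|\alpha}\}$. It does not depend on $s$, $R$ or $\vv$.

\begin{pr}[Level of the max-test]\label{pr:level}
We have $\PP_{f_o}(\Delta_{\K|\alpha}=1)\leq\alpha$.
\end{pr}

\begin{proof}
Since $(\alpha L)^{-1/(p-1)}\leq1/\alpha$, we have $\tau_{k|\alpha}\geq t_k(\alpha/|\K|)$. Apply Proposition~\ref{pr:null} and sum over $k\in\K$.
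\end{proof}

\subsection{Uniform radius of testing}

Put $\delta_\K:=(1+\log|\K|)^{-1/2}$ and
\[
r_{\K,s}^2:=\min_{k\in\K}\Big(\frac{w^2(k)}{s^2(k)}\vee\frac{\sqrt{\vk}}{n\delta_\K}\vee\frac{\sqrt{\mk}}{n\delta_\K^2}\Big),
\]
and let $k_{\K,s}\in\K$ attain the minimum.

\begin{pr}[JN, Proposition 5.2]\label{pr:main}
Let $\gamma\in(0,1)$, $d\geq1$ and $\Lambda:=L_{\gamma/8}$. Put
\begin{gather*}
A_\gamma^2:=R^2+140\frac\Lambda\gamma\kappa_o(p)+260\frac\Lambda\gamma C_\varphi\vv+833934\frac{\Lambda^{5/2}}\gamma d,\\
\eta_{\K,s}^2:=1\vee\frac{\sqrt{2k_{\K,s}}\,|\K|^{1/(p-1)}}{dn\delta_\K^4}.
\end{gather*}
For every $s$ as in Assumption~\ref{ass:s}, every $n\geq2$ and every $A\geq A_\gamma$,
\[
\mathcal R_s\big(\Delta_{\K|\gamma/2}\mid A^2r_{\K,s}^2\eta_{\K,s}^2\big)\leq\gamma.
\]
\end{pr}

\begin{proof}
The type~I error is at most $\gamma/2$ by Proposition~\ref{pr:level}. Write $k,r,\eta$ for $k_{\K,s},r_{\K,s},\eta_{\K,s}$. For $\alpha=\gamma/2$ we have $L=L_{\gamma/4}+\log|\K|\leq\Lambda\delta_\K^{-2}$ in \eqref{eq:taumax}. Consequently
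\[
\frac{\sqrt{L\vk}}n\leq\Lambda^{1/2}r^2,\qquad
\frac{L\sqrt{\mk}}n\leq\Lambda r^2,\qquad
\frac{\sqrt{2k}\,|\K|^{1/(p-1)}L^2}n\leq\Lambda^2d\eta^2.
\]
Together with $\nu_k\leq r^2$ this gives
\begin{align*}
2\tau_{k|\gamma/2}+\frac{34C_\varphi\vv\,\nu_k}\gamma
&\leq\Big(140\Lambda\kappa_o(p)+277972\frac{\Lambda^{5/2}}\gamma d+\frac{34C_\varphi\vv}\gamma\Big)r^2\eta^2\\
&\leq(A^2-R^2)r^2\eta^2.
\end{align*}
For $f$ in the alternative, the last expression is at most $q_k^2(f-f_o)$ by \eqref{eq:bias}. Proposition~\ref{pr:alt} now shows that $\PP_f(\Delta_{\K|\gamma/2}=0)\leq\PP_f(\hat q_k^2<\tau_{k|\gamma/2})\leq\gamma/2$.
\end{proof}

\begin{rem}
The proofs give slightly more. Propositions~\ref{pr:single} and~\ref{pr:main} remain true if the condition $\vv_f(2)\leq\vv$ on the alternative is weakened to $\vv_f(1)\leq\vv$. They also remain true if the constants $52$ and $69493$ in \eqref{eq:tau} and \eqref{eq:taumax} are lowered to $14$ and $280$. On the other hand, the intermediate separation condition in JN, Proposition~3.2, is logarithmic in $\beta$ in one of its terms, whereas ours is not. This does not affect the radii, since the corresponding term of $A_\gamma^2$ carries the factor $1/\gamma$.
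\end{rem}

\appendix
\section*{Appendix}

\section{Auxiliary results}\label{app:aux}

This section does not involve the measurement error model. Throughout, $l\in\N$, and $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard normal variables, so that
\[
\E\zeta^{2l}=\frac{(2l)!}{2^l\,l!}=\prod_{i=0}^{l-1}(2i+1).
\]
The first lemma is the inequality of \citet{Rosenthal} for even moments, with constants of the same order as in \citet{Pinelis}. The second is a standard Gaussian estimate. We prove both.

\begin{lem}[Real sums]\label{lem:ros}
Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d., real, bounded and centred, with variance $\sigma^2$. Then
\[
\E(\xi_1+\dots+\xi_m)^{2l}\leq(4m)^l\,\E(\sigma\zeta)^{2l}+m(2l)^{2l}\,\E\xi^{2l}.
\]
\end{lem}

\begin{proof}
Assume $\sigma>0$ and rescale $\xi$ so that $m(\sigma^2\vee\E\xi^{2l})=4l/3$. By H\"older's inequality, $m\E|\xi|^r\leq4l/3$ for $2\leq r\leq2l$. In the multinomial expansion, every term containing a first power has mean zero. Hence
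\[
\frac{\E(\xi_1+\dots+\xi_m)^{2l}}{(2l)!}\leq\Big(1+\sum_{r=2}^{2l}\frac{\E|\xi|^r}{r!}\Big)^m\leq e^{4l(e-2)/3}\leq(8/3)^l.
\]
It remains to see that one of the two terms in the claimed bound is at least $(8/3)^l(2l)!$. If $m\sigma^2=4l/3$, the first term equals $(8/3)^l(2l)!\,l^l/l!$, and $l^l\geq l!$. Otherwise the second term equals $(4l/3)4^ll^{2l}\geq(8/3)^l\,2l^{2l}$, and $2l^{2l}\geq(2l)!$ because $(2l-1)!\leq l^{2l-1}$ by the arithmetic--geometric mean inequality.
\end{proof}

\begin{lem}[Gaussian vectors]\label{lem:gauss}
Let $G,G'$ be independent centred Gaussian vectors in $\R^J$ with the same covariance matrix. If its eigenvalues satisfy $\sum_j\lambda_j^2\leq C^2$ and $\max_j\lambda_j\leq D$, then $\E\ip G{G'}^{2l}\leq(lC^2+l^2D^2)^l$.
\end{lem}

\begin{proof}
Conditioning on $G'$ shows that $\ip G{G'}$ has the law of $\zeta\sqrt Q$, where $Q:=\sum_j\lambda_j^2\zeta_j^2$. We have $\E Q\leq C^2$, and for $i\geq1$ integration by parts gives
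\[
\E Q^{i+1}=\sum_j\lambda_j^2\,\E\big[Q^i+2i\lambda_j^2\zeta_j^2Q^{i-1}\big]\leq(C^2+2iD^2)\,\E Q^i.
\]
Applying the arithmetic--geometric mean inequality to each product below,
\[
\E\ip G{G'}^{2l}\leq\prod_{i=0}^{l-1}(2i+1)\cdot\prod_{i=0}^{l-1}(C^2+2iD^2)\leq l^l(C^2+lD^2)^l.\qedhere
\]
\end{proof}

\begin{pr}[U-statistics of inner products]\label{pr:tail}
Let $Z_1,\dots,Z_n$, $n\geq2$, be i.i.d.\ centred random vectors in a separable real Hilbert space. Suppose that $B,C,D>0$ satisfy
\[
\|Z_1\|^2\leq B\ \text{ a.s.},\qquad\E\ip{Z_1}{Z_2}^2\leq C^2,\qquad\E\ip{Z_1}u^2\leq D\|u\|^2\ \text{ for all }u.
\]
Then $U_n:=\frac1{n(n-1)}\sum_{i\neq j}\ip{Z_i}{Z_j}$ satisfies, for every $x\geq1$,
\[
\PP\Big(|U_n|\geq\frac{14}n\big(C\sqrt x+Dx+5Bx^2/n\big)\Big)\leq e^{1-x}.
\]
\end{pr}

\begin{proof}
Let $l:=\lfloor x\rfloor$, $a:=C\sqrt l+Dl$ and $b:=5Bl^2/n$. We prove
\begin{equation}\label{eq:mom}
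\E U_n^{2l}\leq(72/n^2)^l(a+b)^{2l}.
\end{equation}
Since $72e<14^2$, Markov's inequality then bounds the probability by $e^{-l}\leq e^{1-x}$.

For $l=1$, \eqref{eq:mom} follows from $\E U_n^2\leq4C^2/n^2$, as in \eqref{eq:var}. So let $l\geq2$. We may assume that the space is $\R^J$. Indeed, $\E\ip{Z_1}{Z_2}^2$ is the sum of the squared entries of the covariance matrix of $Z_1$ in an orthonormal basis. Projecting on the first $J$ basis vectors therefore preserves the hypotheses, and \eqref{eq:mom} passes to the limit by bounded convergence.

For a random vector $V$ in $\R^J$ let $N(V):=\|\E V^{\otimes2l}\|$ be the Euclidean norm of its moment tensor of order $2l$. For independent $V$ and $V'$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E\ip V{V'}^{2l}=\big\langle\E V^{\otimes2l},\E (V')^{\otimes2l}\big\rangle\leq N(V)N(V'),
\end{equation}
with equality if $V$ and $V'$ have the same law.

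\emph{Sample means.} Let $S_m:=(Z_1+\dots+Z_m)/m$ with $n/3\leq m\leq n$. Take a copy $S_m'$ of $S_m$ and a centred Gaussian vector $G$ with the covariance of $Z_1$, independent of each other and of the sample. Conditionally on $S_m'$, apply Lemma~\ref{lem:ros} to $\xi_j=\ip{Z_j}{S_m'}$. Taking expectations and using \eqref{eq:cs},
\begin{align*}
N(S_m)^2=\E\ip{S_m}{S_m'}^{2l}
&\leq(4/m)^l\big[\E\ip G{S_m'}^{2l}+l^{2l}m^{1-l}\,\E\ip{Z_1}{S_m'}^{2l}\big]\\
&\leq(4/m)^l\big[N(G)+l^{2l}m^{1-l}N(Z_1)\big]\,N(S_m).
\end{align*}
Lemma~\ref{lem:gauss} gives $N(G)\leq a^l$, and $|\ip{Z_1}{Z_2}|\leq B$ gives $N(Z_1)\leq CB^{l-1}$. As $\sqrt l\leq(\sqrt2)^{l-1}$ and $\sqrt2/m\leq5/n$,
\[
l^{2l}m^{1-l}N(Z_1)\leq l\cdot C\sqrt l\cdot\sqrt l\,(l^2B/m)^{l-1}\leq l\,a\,b^{l-1}.
\]
For $l\geq2$, $a^l$ and $lab^{l-1}$ are two different terms of the binomial expansion of $(a+b)^l$. Dividing by $N(S_m)$, unless it is zero, we obtain
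\begin{equation}\label{eq:mean}
N(S_m)\leq(4/m)^l(a+b)^l.
\end{equation}

\emph{Splitting the sample.} Let $m:=\lfloor n/2\rfloor$. Both $m$ and $n-m$ are at least $n/3$, so $m(n-m)\geq2n^2/9$. By symmetry, $U_n$ is the average of
\[
\Big\langle\frac1m\sum_{i\in I}Z_i,\ \frac1{n-m}\sum_{j\notin I}Z_j\Big\rangle
\]
over all $I\subset\{1,\dots,n\}$ with $|I|=m$. For each $I$ the two means are independent. Jensen's inequality, \eqref{eq:cs} and \eqref{eq:mean} give
\[
\E U_n^{2l}\leq N(S_m)N(S_{n-m})\leq\Big(\frac{16}{m(n-m)}\Big)^l(a+b)^{2l},
\]
which implies \eqref{eq:mom}.
\end{proof}

\section{Proof for Section~\ref{sec:quant}}\label{app:planch}

\begin{proof}[Proof of Lemma~\ref{lem:planch}]
Part (i) is Cauchy--Schwarz applied to $\|\Phi(y)\|^2=y^{2c-2}\int_{-k}^k|\psi|^2$. Next, by \eqref{eq:conv},
\[
y^{2c-1}g(y)=\int_0^\infty x^{2c-2}f(x)\,(y/x)^{2c-1}\varphi(y/x)\,dx
\leq C_\varphi\,\E U^{2c-2}\,\E_fX^{2c-2}\leq\kappa.
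\]
We have $\ip{\Phi(y)}u=y^{c-1}F(\log y)$ with $F(z):=\int_{-k}^ke^{2\pi\iota tz}\psi(t)\overline{u(t)}\,dt$. Plancherel's identity therefore gives
\[
\E_f\ip{\Phi(Y)}u^2=\int_0^\infty y^{2c-1}g(y)\,|F(\log y)|^2\,\frac{dy}y
\leq\kappa\int_\R|F|^2=\kappa\int_{-k}^k|\psi u|^2.
\]
Bounding $|\psi|^2$ by $\sqrt{\mk}$ proves (ii). Taking $u=\Phi(y)$ proves the first bound in (iii), and the second follows from $\E_fY^{2c-2}\leq\kappa$.
\end{proof}

\end{document}
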